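# Recovering Subject-specific Gaussian Graphs in Polynomial Time when the Covariate Is Not Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-dependent graphical models give each subject its own graph, and estimate it by borrowing from subjects with similar covariates. We ask what can be computed when the covariate is never recorded and each subject contributes one mean-zero observation. Let a sparse $p\times p$ precision matrix be a function, of smoothness $\gamma>1$, of a hidden $d$-dimensional covariate. Suppose that any change in the covariate moves at least $m$ of its entries proportionally. We construct weights from the data alone, in polynomial time, such that a weighted pseudo-likelihood estimates every entry for all $n$ subjects with error of order
$$\{\log(np)/n\}^{\gamma/(2\gamma+d)}+\{(\log n)/m\}^{1/2}.$$
This rate is minimax optimal. Its first term is the rate with the covariate observed, and its second term does not involve $p$. Without the assumption on moving entries, and for $p\ge\sqrt n$, spectral weights attain mean squared error $n^{-\gamma/(2\gamma+d)}$ up to logarithms. This is the square root of the rate available with the covariate. We prove that improving this exponent would solve a planted matching problem on which all polynomials of polylogarithmic degree fail.

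## 1 Introduction

A Gaussian graphical model joins two of $p$ variables by an edge when the corresponding entry of the precision matrix is non-zero. One graph is often too few for a heterogeneous population. Dasgupta et al. (2023) therefore consider independent observations
$$X_i\mid z_i\sim\mathcal N\{0,\Sigma(z_i)\},\qquad \Sigma(z)=\Omega(z)^{-1},\qquad i=1,\dots,n,\tag{1}$$
where $\Omega(z)$ is sparse and smooth in a covariate $z$. Their weighted pseudo-likelihood (W-PL) estimates the graph of subject $l$ by node-wise regressions in which similar subjects receive large weights.

They motivate W-PL by a normal means example whose weights are computed from the responses themselves. For graphs, however, their weights come from the covariate, and they point out that it is hard to tell which subjects are alike without extraneous data. Yet the variable that drives a network, such as the stage of a disease, is often unrecorded. This article asks whether the weights can be computed from $X_1,\dots,X_n$ alone, efficiently, and well enough to recover each subject's edges.

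### 1.1 Current Literature

Theory for model (1) covers kernel smoothing (Zhou et al., 2010; Kolar et al., 2010), partitions (Liu et al., 2010), linear dependence (Zhang and Li, 2023) and neural networks (Lin et al., 2025). All these methods observe $z_i$. So does the recent latent covariate-dependent model of arXiv:2612.45952, in which the nodes are latent. Mixture methods such as that of Hao et al. (2018) need no covariate, but assume finitely many graphs. Single-sample constructions such as LIONESS (Kuijjer et al., 2019) are widely used, but we know of no recovery guarantee for them under (1).

The closest statistical result is due to Feng (2023). He shows that local principal components can attain the rate of nonparametric regression when the *means* of many features depend on a hidden variable. His analysis assumes errors that are independent across features, and it splits the features into two groups. His examples of informative distances average over the features. In our problem the features are the products $X_{ij}X_{ik}$. They are dependent, and a vanishing fraction of them is informative.

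We also borrow from graphon estimation. Zhang et al. (2017) compare two objects through their inner products with third objects. Chatterjee (2015) and Xu (2018) analyse spectral thresholding, and Luo and Gao (2024) prove low-degree barriers. Couillet and Benaych-Georges (2016) show that kernel matrices can separate Gaussian classes by their covariances.

### 1.2 Proposed formulation

We work with (1), where $z_i\in[0,1]^d$ is unobserved, and obtain results in two regimes.

**Borrowing across edges.** Suppose that the covariate moves $m$ entries of $\Omega$. Then many entries of $\Sigma$ follow nearly the same curve in $z$, and fourth moments reveal which ones. Averaging the corresponding products *within one subject* gives a synthetic covariate for that subject. This leads to the minimax entrywise rate in polynomial time (Theorems 1 and 2). For consistency it is enough that $m/\log n\to\infty$, even when $p$ is nearly exponential in $n$.

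**The computational value of a covariate.** If the variation is spread thinly over the entries, this construction is unavailable. Spectral weights still give consistent estimates, at the square root of the usual rate (Theorem 3). Theorem 4 gives evidence that no efficient method has a better exponent.

Sections 2 and 3 describe the two estimators, and Section 4 states the risk bounds. The assumptions and all proofs are in the appendices.

Throughout, $\Omega_i=\Omega(z_i)$, $\Sigma_i=\Sigma(z_i)$, $n\geq3$ and $\ell=\log(np)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise. Constants $c,C,\dots$ are positive and depend only on the fixed parameters $d,\gamma,s,M,L,\kappa$ of Appendix A, never on $n,p,m$.

## 2 A weighted pseudo-likelihood with learned weights

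An *entry* is a pair $e=(j,k)$ with $j\le k$. Two entries are *disjoint* if they share no node. Put $Y_{ie}=X_{ij}X_{ik}$ and $f_e(z)=\Sigma_{jk}(z)$, and let
$$\varepsilon=\Big(\frac{\ell}{n}\Big)^{\gamma/(2\gamma+d)}+\Big(\frac{\log n}{m}\Big)^{1/2},\qquad h=\varepsilon^{1/\gamma},\qquad N=nh^d,\qquad r=\lceil\gamma\rceil-1 .\tag{2}$$
The method uses a small constant $\eta$, an integer $q\asymp m$ and a level $\lambda\asymp\varepsilon$, which are specified in the proofs. Split the subjects into halves $I_1$ and $I_2$. The steps below treat $l\in I_2$, after which the halves are exchanged.

1. **Synthetic covariate.** Using $I_1$, estimate $\mu_{eg}=\mathbf E(Y_{ie}Y_{ig})$ by the median $\hat\mu_{eg}$ of means over blocks of a large constant size. Define
$$\hat\Delta(e,e')=\max_{U:\,\#U=q}\ \frac1q\sum_{g\in U}|\hat\mu_{eg}-\hat\mu_{e'g}|,$$
the average of the $q$ largest differences. For each $e$, greedily find a maximal family of disjoint entries in $\{e':\hat\Delta(e,e')\le2\eta\}$. If it has at least $q$ members, retain $e$ and let $T(e)$ consist of $q$ of them. Among the retained entries, take a maximal set $e_1,\dots,e_\nu$ with pairwise distances $\hat\Delta>2\eta$. Put
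$$t(x)=\Big(\frac1q\sum_{(j,k)\in T(e_a)}x_jx_k\Big)_{a\le\nu},\qquad t_i=t(X_i).$$

2. **Weights.** Let $v(y)$ list the monomials of degree at most $r$ in $y\in\mathbb R^\nu$. For $i\in I_2\setminus\{l\}$, put $v_i=v(t_i-t_l)$ and $\chi_i=(1-|t_i-t_l|/h)_+$. Summing over these $i$, define
$$H=\frac1N\sum_i\chi_iv_iv_i^{\mathrm T}+\varepsilon^2I,\qquad w_{li}=\frac{\chi_i}{N}v(0)^{\mathrm T}H^{-1}v_i,\qquad S_l=\sum_iw_{li}X_iX_i^{\mathrm T}.$$

3. **Node-wise estimation.** With $\mathbf 1_j$ the $j$-th unit vector, solve
$$\hat\omega_{lj}\in\operatorname{argmin}\{\|\omega\|_1:\ \|S_l\omega-\mathbf 1_j\|_{\max}\le\lambda\},$$
returning zero if the program is infeasible. Let $\hat\Omega_l$ be the average of $(\hat\omega_{l1},\dots,\hat\omega_{lp})$ and its transpose.

Step 2 is local polynomial regression near an unknown manifold, as in Bickel and Li (2007). The ridge term controls the directions transverse to the manifold. In Step 3, $S_l\omega=\mathbf 1_j$ is the score equation of the weighted regression of $x_j$ on the other variables. We regularize it as in Cai et al. (2011), in place of a spike-and-slab prior. All steps take polynomial time, and Steps 2 and 3 run in parallel over subjects.

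## 3 An efficient spectral algorithm

The second estimator requires neither $m$, $d$ nor $\gamma$. Define the $n\times n$ similarity matrix and the threshold
$$G_{il}=\frac{(X_i^{\mathrm T}X_l)^2}{p}\ \ (i\ne l),\qquad G_{ii}=0,\qquad \rho=C_0\ell^3\Big(\sqrt n+\frac np\Big),$$
where $C_0$ is a large constant. Let $W$ be the orthogonal projector onto the eigenvectors of $G$ with eigenvalues above $2\rho$. Its row $W_l$ supplies the weights for subject $l$:
$$\tilde\Omega_l=\operatorname*{argmin}_{M^{-1}I\preceq\Omega\preceq MI}\Big\{\sum_iW_{li}X_i^{\mathrm T}\Omega X_i-\log\det\Omega+\sqrt\rho\,|W_l|\,\|\Omega\|_1\Big\}.\tag{3}$$
This program is convex even when some weights are negative. No sample splitting is used.

## 4 Risk bounds

Assumptions T1–T4 of Appendix A require bounded degree, bounded eigenvalues, Hölder smoothness $\gamma$, and a design density bounded above and below. Assumption S requires that, for all $z\ne z'$, at least $m$ entries of $\Omega(z)-\Omega(z')$ have magnitude at least $\kappa|z-z'|$. These entries are unknown and may depend on $z,z'$.

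### 4.1 Covariates that move $m$ entries

The first result says that the synthetic covariate is a smooth, invertible transformation of the true one, observed with small error.

**Lemma 1.** *Let $\gamma>1$, let T1–T4 and S hold, and let $\varepsilon$ be below a small constant. With probability at least $1-1/n$, the first half of the sample gives $\nu\le C$ and a map $\Phi(z)=\mathbf E\{t(X)\mid z\}$ that has Hölder norm at most $C$ and satisfies*
$$|\Phi(z)-\Phi(z')|\ge c|z-z'|\quad\text{for all }z,z'.$$
*Given such a first half, $\max_{i\in I_2}|t_i-\Phi(z_i)|\le C\sqrt{(\log n)/m}$ with probability at least $1-C/n$.*

**Theorem 1.** *Under the conditions of Lemma 1, with probability at least $1-C/n$,*
$$\max_{1\le l\le n}\|\hat\Omega_l-\Omega(z_l)\|_{\max}\le C_*\varepsilon .$$

The bound covers all entries, including an edge whose dependence on $z$ resembles that of no other edge. It cannot be improved, even with unlimited computation.

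**Theorem 2.** *Let $\gamma>1$, $s\geq2$, $M\ge2$ and $p\ge4dm$, let $\kappa\le\kappa_0(d,L)$, and let the $z_i$ be uniform. For all sufficiently large $n$,*
$$\inf_{\check\Omega}\ \sup_{\Omega(\cdot)}\ P\Big\{\max_l\|\check\Omega_l-\Omega(z_l)\|_{\max}\ge c\min(\varepsilon,1)\Big\}\ge\frac12 .$$
*The supremum is over maps satisfying T1–T3 and S, and the infimum is over all functions of $X_1,\dots,X_n$. If the $z_i$ are also observed, the bound holds with $\varepsilon$ replaced by its first term.*

Thresholding $\hat\Omega_l$, and comparing the two terms of $\varepsilon$, gives the following.

**Corollary 1.** *On the event of Theorem 1, the graphs $\{j<k:|\hat\Omega_{l,jk}|>C_*\varepsilon\}$ contain no false edge for any subject. They contain, with the correct sign, every edge with $|\Omega_{jk}(z_l)|>2C_*\varepsilon$. Moreover, in the setting of Theorem 2:*

*(a) uniformly consistent estimation is possible if and only if $\log p=o(n)$ and $\log n=o(m)$;*

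*(b) when $\log p=o(n)$, the rate for an observed covariate is attainable if and only if $m\gtrsim(n/\ell)^{2\gamma/(2\gamma+d)}\log n$.*

*In both cases polynomial time suffices.*

If the covariate is observed, one can run Steps 2 and 3 with $t_i=z_i$ and drop the second term of $\varepsilon$. The proof of Theorem 1 then applies for every $\gamma>0$, because the weights are independent of the noise given the $z_i$. After thresholding, the loss
$$\mathcal L(\hat\Omega)=\frac1{np}\sum_{l=1}^n\|\hat\Omega_l-\Omega_l\|_F^2$$
is of order at most $(\ell/n)^{2\gamma/(2\gamma+d)}$. This is the benchmark for the next two subsections.

### 4.2 Arbitrary smooth dependence on the covariate

We now drop Assumptions S and T4. Let $\lambda_1\ge\dots\ge\lambda_n\geq0$ be the eigenvalues of the matrix $\Gamma_{il}=\operatorname{tr}(\Sigma_i\Sigma_l)/p$.

**Theorem 3.** *For any fixed $\Omega_1,\dots,\Omega_n$ satisfying T1 and T2, with probability at least $1-C/n$,*
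$$\mathcal L(\tilde\Omega)\le\frac Cn\sum_{a=1}^n\min(\lambda_a,\rho).$$
*If $\Omega_i=\Omega(z_i)$ and T3 holds for some $\gamma>0$, then for every design the right side is at most*
$$C\big\{\ell^3(n^{-1/2}+p^{-1})\big\}^{2\gamma/(2\gamma+d)}.$$

For $p\ge\sqrt n$, this is $n^{-\gamma/(2\gamma+d)}$ up to logarithms. Thus $n$ subjects without covariates achieve the benchmark rate for $\sqrt n$ subjects with them.

### 4.3 A computational barrier

Fix a smooth function $\psi$, compactly supported in $(0,1)^d$, with $\max|\psi|=1$. We take $\psi$ to change sign under reflection of the first coordinate about $1/2$. Fix $b\ge1$, let $1/\tau$ be the least even integer exceeding $(\sqrt n\,\ell^{b+1})^{1/(2\gamma+d)}$, and put
$$K=\tau^{-d}/2,\qquad\pi=1/(K+1),\qquad\theta=c_0\tau^\gamma,$$
with $c_0$ small. Then $\theta^2$ equals $n^{-\gamma/(2\gamma+d)}$ up to logarithms. For even $p$, the *planted matching problem* is to test between the following laws of $V_1,\dots,V_{2n}\in\mathbb R^p$.

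- $H_0$: the $V_i$ are independent $\mathcal N(0,I)$.
- $H_1$: $A$ is the adjacency matrix of a uniformly random perfect matching. The $\sigma_i$ are independent, equal to $0$ with probability $1-\pi$ and otherwise equal to $\psi$ at a uniform point. Given these, the $V_i$ are independent $\mathcal N(0,I+\theta\sigma_iA)$.

**Theorem 4.** *Let $\gamma>0$, $s\geq2$, $M\ge2$ and $\sqrt n\le p\le n^{O(1)}$, and let $n\to\infty$.*

*(a) Suppose that an estimator has $\mathbf E\mathcal L=o(\theta^2)$ uniformly over T1–T3 with uniform design. Then one call to it, with polynomial additional time, tests $H_0$ against $H_1$ with vanishing errors.*

*(b) Uniformly over polynomials $f$ of degree at most $\ell^b$, we have $|\mathbf E_1f-\mathbf E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$.*

*(c) An exhaustive search tests $H_0$ against $H_1$ with vanishing errors.*

The three statements are unconditional. Passing from (b) to the failure of all polynomial-time tests is the low-degree heuristic (Hopkins, 2018; Kunisky et al., 2019). It is unproved and has exceptions (Holmgren and Wein, 2021). If it is valid for this problem, the exponent in Theorem 3 is optimal among efficient estimators. Hiding a signal behind random signs is familiar from mixtures of sparse regressions (Brennan and Bresler, 2020).

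## 5 Discussion

W-PL can recover individual graphs without an extraneous covariate. Under Assumption S, the cost of not observing the covariate is exactly of order $\sqrt{(\log n)/m}$, and efficient computation adds nothing to this rate. When $m$ is bounded, Theorem 2 shows that the covariate is indispensable. The continuous-covariate simulations of Dasgupta et al. (2023), with two varying edges, illustrate this situation.

The results are theoretical, and we report no numerical study. The estimator of Section 2 is tuned using $m$ and the fixed parameters. Its constants come from a covering argument and may be large, and Step 1 takes about $np^4+p^6$ operations. Adaptation to $m$ remains open, as does the best efficient rate for $p<\sqrt n$.

## Appendices

### A Assumptions for the theoretical results

**Assumption T1 (Sparsity).** Each row of each $\Omega(z)$ has at most $s$ non-zero entries. Their positions may vary with $z$.

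**Assumption T2 (Eigenvalues).** $M^{-1}I\preceq\Omega(z)\preceq MI$.

**Assumption T3 (Smoothness).** With $r=\lceil\gamma\rceil-1$, the partial derivatives of $\Omega$ of orders $1,\dots,r$ have operator norm at most $L$. Those of order $r$ satisfy $\|\partial^\alpha\Omega(z)-\partial^\alpha\Omega(z')\|\le L|z-z'|^{\gamma-r}$.

**Assumption T4 (Random design).** The $z_i$ are i.i.d. on $[0,1]^d$, with a density between $M^{-1}$ and $M$.

**Assumption S (Moving entries).** For all $z\ne z'$, at least $m$ entries satisfy $|\Omega_{jk}(z)-\Omega_{jk}(z')|\ge\kappa|z-z'|$.

Hölder norms are always of order $\gamma$. The identity $\Sigma(z)-\Sigma(z')=\Sigma(z)\{\Omega(z')-\Omega(z)\}\Sigma(z')$ and the product rule show that $\Sigma$ satisfies T3 with another constant.

### B Proofs of main theorems

#### B.1 Proof of Lemma 1

Since $\gamma>1$, we have $\|\Sigma(z)-\Sigma(z')\|\le L_1|z-z'|$ for a constant $L_1$. All the $f_e$ and their averages are bounded by $M$. They lie in a fixed Hölder ball $\mathcal H$, which is compact in $C^1$. In this proof, $\langle f,f'\rangle=\mathbf Ef(z_1)f'(z_1)$. We choose constants in the following order.

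- Let $\kappa_1=\kappa/(sM^2)$.
- Take $\eta$ so small that a difference $u$ of two members of $\mathcal H$ with $\langle u,u\rangle\le14\eta$ is $(\kappa_1/2)$-Lipschitz. This is possible by compactness and T4.
- Split $\mathcal H$ into a constant number $J$ of sets with sup-norm diameter at most $\eta/M$. This divides the entries into $J$ *classes*.
- Let $q=\lfloor m\kappa_1^2/(8s^2JL_1^2)\rfloor$.

Since $\varepsilon$ is small, $q$ and $n/\ell$ exceed any prescribed constant.

*The empirical distance.* The variables $Y_{ie}Y_{ig}$ have bounded variance. Apply Chebyshev's inequality within blocks and Hoeffding's inequality across blocks. This gives $\max|\hat\mu_{eg}-\mu_{eg}|\le\eta/4$ with probability at least $1-p^4e^{-cn}\ge1-1/n$. We work on this event.

We have $\mu_{eg}=\langle f_e,f_g\rangle+R_{eg}$, where $R=\mathbf E\operatorname{Cov}(Y_i\mid z_i)$. Fact (F1) of Appendix C gives $\|R\|\le2M^2$. Each row of $R$ therefore has norm at most $2M^2$, so $q^{-1}\sum_{g\in U}|R_{eg}|\le2M^2/\sqrt q\le\eta/4$ whenever $\#U=q$. Hence $|\hat\Delta-\Delta|\le\eta$, where $\Delta$ is the pseudometric
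$$\Delta(e,e')=\max_{\#U=q}\frac1q\sum_{g\in U}|\langle f_e-f_{e'},f_g\rangle|.$$
Two entries in one class have $\Delta\le\eta$, and so $\hat\Delta\le2\eta$. It follows that $\nu\le J$.

*Rich classes are found.* Call a class *rich* if it contains $2q$ disjoint entries, and let $e$ belong to such a class. Any entry meets at most two of these $2q$ entries. The maximal family built for $e$ thus has at least $q$ members, and $e$ is retained. Therefore $\hat\Delta(e,e_a)\le2\eta$ for some $a$, and $\Delta(e,e')\le6\eta$ for all $e'\in T(e_a)$.

Write $\bar f_U=q^{-1}\sum_{g\in U}f_g$, so that $\Phi_a=\bar f_{T(e_a)}\in\mathcal H$, and put $u=f_e-\Phi_a$. Averaging over $e'\in T(e_a)$ gives $|\langle u,\bar f_U\rangle|\le6\eta$ for every $U$ of size $q$, including $T(e_a)$. Taking $U$ inside the class of $e$,
$$\langle u,u\rangle=\langle u,f_e-\bar f_U\rangle+\langle u,\bar f_U\rangle-\langle u,\Phi_a\rangle\le2\eta+6\eta+6\eta .$$
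Thus $f_e-\Phi_a$ is $(\kappa_1/2)$-Lipschitz.

*Rich classes separate points.* Fix $z\ne z'$ and put $D=\Sigma(z)-\Sigma(z')$, so that $\Omega(z')-\Omega(z)=\Omega(z)D\,\Omega(z')$. Rows of $\Omega$ have $\ell_1$ norm at most $M\sqrt s$. Each entry $(j,k)$ given by Assumption S therefore yields a pair $(j',k')$ with
$$\Omega_{jj'}(z)\,\Omega_{k'k}(z')\ne0,\qquad|D_{j'k'}|\ge\kappa_1|z-z'|.$$
An ordered pair $(j',k')$ arises at most $s^2$ times. So at least $m/(2s^2)$ entries $e$ satisfy $|f_e(z)-f_e(z')|\ge\kappa_1|z-z'|$.

Because $\|D\|\le L_1|z-z'|$, each node lies in at most $L_1^2/\kappa_1^2$ of these entries. Some class contains at least $m/(2s^2J)$ of them, and greedy selection finds $2q$ disjoint ones among those. This class is rich. Applying the previous step to one of these entries gives $|\Phi_a(z)-\Phi_a(z')|\ge\kappa_1|z-z'|/2$ for some $a$.

*Noise.* The entries of $T(e_a)$ are disjoint. Hence the $a$-th coordinate of $t(x)$ is $x^{\mathrm T}B_ax$, with $B_a$ symmetric and
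$$\|B_a\|\le1/q,\qquad\|B_a\|_F\le1/\sqrt q.\tag{4}$$
Fact (F1) with $u=2\log n$, and a union bound, give the last assertion. ∎

#### B.2 Proof of Theorem 1

Condition on a first half as in Lemma 1. Let $\mathcal T$ be the event in the last assertion of that lemma, on which $|t_i-\Phi(z_i)|\le C\varepsilon$ for all $i\in I_2$. By (2), $\varepsilon/h$ is small and
$$h^\gamma=\varepsilon,\qquad\ell/N\le\varepsilon^2,\qquad1/m\le\varepsilon^2.\tag{5}$$

*The design.* For $l\in I_2$, let $A_l$ consist of the $i\in I_2\setminus\{l\}$ with $|z_i-z_l|\le C_1h$. Define $A_l'\subset A_l$ likewise with radius $c_1h$. Since $\Phi$ is bi-Lipschitz, we can choose $C_1$ and $c_1$ so that, on $\mathcal T$, $\chi_i=0$ outside $A_l$ and $\chi_i\ge1/2$ on $A_l'$.

With probability at least $1-C/n$, for all $l$ and all polynomials $P$ of degree at most $r$,
$$\#A_l\le CN,\qquad\sup_{|z-z_l|\le C_1h}P(z)^2\le\frac CN\sum_{i\in A_l'}P(z_i)^2.\tag{6}$$
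To see this, take the Gram matrix over $A_l'$ of the monomials in $(z_i-z_l)/h$, divided by $N$. Given $z_l$, its mean is at least $cI$, by T4 and because the cube contains an orthant of the small ball. Apply Bernstein's inequality to its finitely many entries and to $\#A_l$. This gives (6) outside probability $Cne^{-cN}\le C/n$.

Fix $l$. Condition on covariates satisfying (6), and on an $X_l$ with $|t_l-\Phi(z_l)|\le C\varepsilon$. The other $X_i$, $i\in I_2$, remain independent Gaussians.

*A norm on polynomials.* For a coefficient vector $\beta$, let $Q_\beta(t)=\beta^{\mathrm T}v(t-t_l)$. The function $Q_\beta\circ\Phi$ has Hölder norm at most $C|\beta|$. Let $P_\beta$ be its Taylor polynomial of degree $r$ at $z_l$. On $\mathcal T$,
$$|Q_\beta(t_i)-P_\beta(z_i)|\le C\varepsilon|\beta|,\qquad i\in A_l\cup\{l\}.$$
Define
$$|\beta|_*^2=\frac1N\sum_{i\in A_l'}P_\beta(z_i)^2+\varepsilon^2|\beta|^2 .$$
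This is a Hilbert norm, and it is deterministic under our conditioning. The last two displays and (6) give, on $\mathcal T$,
$$\max_{i\in A_l\cup\{l\}}|Q_\beta(t_i)|\le C_2|\beta|_*,\qquad|\beta|_*^2\le C\beta^{\mathrm T}H\beta.\tag{7}$$

*Approximation.* Almost surely $z_l$ is an interior point. By Lemma 1, the Jacobian of $\Phi$ at $z_l$ then has a left inverse $F$ with $\|F\|\le C$. Put $y(z)=F\{\Phi(z)-\Phi(z_l)\}$. For $|\alpha|\le r$, the Taylor polynomial of $y(z)^\alpha$ at $z_l$ is $(z-z_l)^\alpha$ plus terms of higher degree with bounded coefficients.

This system is triangular with unit diagonal. For each $e$, there is therefore a polynomial $U_e$ of degree at most $r$, with bounded coefficients, such that $U_e\circ y$ and $f_e$ have the same Taylor polynomial of degree $r$. The two functions differ by at most $Ch^\gamma$ within distance $C_1h$ of $z_l$. Define $\beta_e$ by $Q_{\beta_e}(t)=U_e\{F(t-t_l)\}$. On $\mathcal T$,
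$$|\beta_e|\le C,\qquad\max_{i\in A_l\cup\{l\}}|Q_{\beta_e}(t_i)-f_e(z_i)|\le C\varepsilon.\tag{8}$$

*Noise.* Put $\xi_{ie}=Y_{ie}-f_e(z_i)$. The difficulty is that $t_i$ and $\xi_{ie}$ are computed from the same vector $X_i$. Fix a $|\cdot|_*$-orthonormal basis, which has boundedly many members. A member $\beta$ satisfies $|\beta|\le1/\varepsilon$. Let
$$\phi(t)=(1-|t-t_l|/h)_+\,\max[-C_2,\min\{C_2,Q_\beta(t)\}].$$
This function is bounded by $C_2$, and it is $(C/\varepsilon)$-Lipschitz because $h\ge\varepsilon$. Lemma C.1 and (5) give
$$|\mathbf E\,\phi(t_i)\xi_{ie}|\le C/(\varepsilon m)\le C\varepsilon .$$
The variables $\phi(t_i)\xi_{ie}$, $i\in A_l$, are independent and uniformly sub-exponential. By Bernstein's inequality and (5), $|N^{-1}\sum_{i\in A_l}\phi(t_i)\xi_{ie}|\le C\varepsilon$ outside probability $(np)^{-3}$.

On $\mathcal T$, (7) shows that $\phi(t_i)=\chi_iQ_\beta(t_i)$ for $i\in A_l$. Take a union bound over the basis, $e$ and $l$, and use linearity in $\beta$. Outside total probability $C/n$,
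$$\Big|\frac1N\sum_i\chi_iQ_\beta(t_i)\xi_{ie}\Big|\le C\varepsilon|\beta|_*\quad\text{for all }\beta,e,l.\tag{9}$$

*Conclusion.* Let $\hat\beta_e=H^{-1}N^{-1}\sum_i\chi_iv_iY_{ie}$, so that the entry $e$ of $S_l$ is $Q_{\hat\beta_e}(t_l)$. For $u=\hat\beta_e-\beta_e$,
$$u^{\mathrm T}Hu=\frac1N\sum_i\chi_iQ_u(t_i)\{f_e(z_i)-Q_{\beta_e}(t_i)+\xi_{ie}\}-\varepsilon^2u^{\mathrm T}\beta_e\le C\varepsilon|u|_*,$$
by (6)–(9). Then (7) gives $|u|_*\le C\varepsilon$. Evaluating (7) and (8) at $i=l$ yields $\|S_l-\Sigma_l\|_{\max}\le C_3\varepsilon$.

Take $\lambda=C_3M\sqrt s\,\varepsilon$. The true column $\omega_{lj}$ has $\ell_1$ norm at most $M\sqrt s$, so it is feasible in Step 3. Hence $\|\hat\omega_{lj}\|_1\le M\sqrt s$ and $\|\Sigma_l\hat\omega_{lj}-\mathbf 1_j\|_{\max}\le2\lambda$. Multiplying by $\Omega_l$ gives $\|\hat\omega_{lj}-\omega_{lj}\|_{\max}\le2M\sqrt s\,\lambda$. Symmetrization preserves this bound, and the other half is treated in the same way. ∎

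#### B.3 Proof of Theorem 2

We use the Fano and Bretagnolle–Huber inequalities (Tsybakov, 2009, Chapter 2). For precision matrices with spectra in $[1/2,2]$, the Gaussian Kullback–Leibler divergence is at most $C\|\Omega-\Omega'\|_F^2$.

Let $a=\kappa\sqrt d$, and choose $\kappa_0$ so that $a\le\min(1/2,L)$. Start from the identity matrix and take $dm$ disjoint pairs of nodes. For each coordinate of $z$, assign $a$ times that coordinate to the off-diagonal entries of $m$ of the pairs. This base model satisfies T1–T3 and S. It suffices to prove the bound for each term of $\varepsilon$ separately.

*The second term.* Suppose that the base model is known. Choose $\delta\asymp\min\{1,\sqrt{(\log n)/m}\}$ such that $1/\delta$ is an even integer, and such that shifting the first coordinate of $z$ by $\delta$ gives divergence at most $\frac12\log n$. Cut the cube into slabs of width $\delta$ along that coordinate, and pair consecutive slabs by translation.

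Reveal to the statistician the pair of points that contains each $z_l$. There remain $n$ independent binary tests with equal prior weights. Each has Bayes error at least $\frac14\exp(-\frac12\log n)$. The probability of deciding all of them correctly is at most $(1-n^{-1/2}/4)^n\to0$. An estimate with maximal error below $a\delta/2$ would decide all of them correctly.

*The first term.* Reveal the $z_i$. Divide the cube into cells of side $\tau=1/\lceil(n/\ell)^{1/(2\gamma+d)}\rceil$. Add to the base model one edge among the unused nodes, of which there are at least $p/2$. On one cell, its value is $c_0\tau^\gamma$ times a rescaled copy of the function $\psi$ of Section 4.3. Elsewhere it is zero. For small $c_0$ the assumptions still hold.

There are at least $\tau^{-d}p/4$ choices of edge and cell, and the logarithm of this number is at least $c\ell$. The pairwise divergences are at most $Cc_0^2n\tau^{2\gamma+d}\le Cc_0^2\ell$. For small $c_0$, Fano's inequality bounds the average probability of identifying the choice by $1/4+o(1)$.

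Since $n\tau^d\ge cn^{2\gamma/(2\gamma+d)}$, with probability tending to one every cell contains a subject at which the rescaled $|\psi|$ is at least $1/2$. On that event, an estimate with maximal error below $c_0\tau^\gamma/4$ identifies the choice. ∎

#### B.4 Proof of Theorem 3

From now on $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Put
$$E_i=X_iX_i^{\mathrm T}-\Sigma_i,\qquad Z(w)=\sum_iw_iE_i,\qquad\Psi=\sum_a\min(\lambda_a,\rho).$$
We work on the events of Lemmas C.3 and C.4.

By Lemma C.3, $G\preceq\frac32\Gamma+\rho I$. So the $a$-th eigenvalue of $G$ exceeds $2\rho$ only if $\lambda_a>2\rho/3$. Hence
$$\rho\sum_l|W_l|^2=\rho\operatorname{rank}W\le\tfrac32\Psi.\tag{10}$$
On the kernel of $W$, the same lemma gives $\frac12w^{\mathrm T}\Gamma w\le w^{\mathrm T}Gw+\rho|w|^2\le3\rho|w|^2$. By interlacing, the $a$-th eigenvalue of $(I-W)\Gamma(I-W)$ is at most $\min(\lambda_a,6\rho)$. The biases $B_l=\sum_iW_{li}\Sigma_i-\Sigma_l$ therefore satisfy
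$$\frac1p\sum_l\|B_l\|_F^2=\operatorname{tr}\{(I-W)\Gamma(I-W)\}\le6\Psi.\tag{11}$$

Lemma C.4 holds for all weight vectors at once, so it applies to $W_l$ and gives $Z(W_l)=Z'+Z''$. Put $D_l=\tilde\Omega_l-\Omega_l$ and $\zeta_l=\sqrt\rho|W_l|$. The function $-\log\det$ is $M^{-2}$-strongly convex on the constraint set. Comparing the objective in (3) at $\tilde\Omega_l$ and $\Omega_l$,
$$\frac{\|D_l\|_F^2}{2M^2}\le\|B_l+Z'\|_F\|D_l\|_F+\zeta_l\big(\|D_l\|_1+\|\Omega_l\|_1-\|\tilde\Omega_l\|_1\big).$$
Only the support of $\Omega_l$ contributes to the last bracket, which is thus at most $2\sqrt{sp}\,\|D_l\|_F$. It follows that $\|D_l\|_F^2\le C(\|B_l\|_F^2+p\rho|W_l|^2)$. Summing over $l$ and using (10) and (11) proves the first claim.

Under T3, expand $\Sigma$ in Taylor polynomials on cells of side at most $\tau\le1$. Every $\Sigma_i$ is then within Frobenius distance $C\sqrt p\,\tau^\gamma$ of one subspace of dimension $k\le C\tau^{-d}$. So $\sum_{a>k}\lambda_a\le Cn\tau^{2\gamma}$, and $\Psi/n\le C(\tau^{-d}\rho/n+\tau^{2\gamma})$. If $\rho\le n$, take $\tau=(\rho/n)^{1/(2\gamma+d)}$. Otherwise use $\Psi/n\le M^2$. ∎

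#### B.5 Proof of Theorem 4

Under the stated conditions, both $\theta^2p$ and $n\pi\theta^2$ exceed a fixed positive power of $n$.

*(a)* Divide the cube into $2K$ cells of side $\tau$, and call the first $K$ *active*. Let $A_1,\dots,A_K$ be independent uniform perfect matchings, and let $\psi_a$ be $\psi$ rescaled to cell $a$. Put $\Sigma(z)=I+\theta\psi_a(z)A_a$ on active cell $a$, and $\Sigma(z)=I$ elsewhere.

Since $A_a^2=I$, each row of the inverse $(I-\theta\psi_aA_a)/(1-\theta^2\psi_a^2)$ has at most two non-zero entries. The Hölder norm of $\Sigma-I$ is $O(c_0)$, and by the Neumann series so is that of $\Omega-I$. Thus T1–T3 hold for small $c_0$.

Given $V_1,\dots,V_{2n}$, draw $A_2,\dots,A_K$. Independently for each $i\le n$, set $X_i=V_i$ with probability $(K+1)/(2K)$. Otherwise draw $z_i$ uniformly from cells $2,\dots,K$ and simulate $X_i$. Under $H_1$, this is exactly a sample from the model above, with $A_1=A$ and uniform design.

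Run the estimator to obtain $\check\Omega_1,\dots,\check\Omega_n$. Let $\hat A_i$ be the adjacency matrix of a maximal matching in the graph $\{j<k:|\check\Omega_{i,jk}|\ge\theta/4\}$. Reject when
$$\max_{i\le n<l\le2n}|V_l^{\mathrm T}\hat A_iV_l|\ge\theta p/8.$$

Under $H_0$, each $\hat A_i$ is independent of $V_l$, and it has trace zero and norm at most one. By (F1), the rejection probability is at most $2n^2e^{-c\theta^2p}\to0$.

Under $H_1$, the joint law of the observations, their precision matrices and their cell labels is invariant under permutations of the active labels. The subjects in cell 1 therefore have expected total squared error $o(np\theta^2/K)$. With probability tending to one, at least $cn/K$ of them have $|\sigma_i|\ge1/2$. By Markov's inequality, with probability tending to one some such $i$ has $\|\check\Omega_i-\Omega_i\|_F^2=o(p\theta^2)$.

The true edges of this subject have magnitude at least $\theta/2$, so its thresholded graph differs from $A$ in $o(p)$ edges. A maximal matching omits a detected edge of $A$ only if that edge meets a false edge. Hence $\operatorname{tr}(\hat A_iA)\ge p/2$.

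With probability tending to one, there is an $l>n$ with $|\sigma_l|\ge1/2$. For the first such $l$, the conditional mean of $V_l^{\mathrm T}\hat A_iV_l$ has magnitude at least $\theta p/4$. By (F1), the test rejects with probability tending to one.

*(b)* Let $\Lambda$ be the likelihood ratio, and let $\Lambda_k$ be its component of Hermite degree $k$ under $H_0$. By Cauchy–Schwarz, it suffices to show that $\sum_{1\le k\le\ell^b}\mathbf E_0\Lambda_k^2\to0$.

For $\|B\|,\|B'\|<1$, a Gaussian integral shows that the likelihood ratios of $\mathcal N(0,I+B)$ and $\mathcal N(0,I+B')$ have inner product $\det(I-BB')^{-1/2}$. Brennan et al. (2021) use a similar identity for graphical models. The Ornstein–Uhlenbeck operator with correlation $x$ multiplies degree $k$ by $x^k$, and it replaces $B$ by $x^2B$. Hence
$$\sum_kx^k\,\mathbf E_0\Lambda_k^2=\mathbf E\prod_{i=1}^{2n}\det(I-x^2\theta^2\sigma_i\sigma_i'AA')^{-1/2},\tag{12}$$
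where primes denote an independent copy.

The union of $A$ and $A'$ consists of $R$ alternating cycles, of lengths $2k_1,\dots,2k_R$. A shared edge counts as a cycle of length two. Each alternating cycle gives two cycles of length $k_a$ in the permutation $AA'$. Therefore
$$\det(I-uAA')^{-1/2}=\prod_{a=1}^R(1-u^{k_a})^{-1},$$
and the coefficient of $u^j$ lies between $0$ and $\binom{j+R-1}{j}\le R^j$.

The odd moments of $\sigma_i\sigma_i'$ vanish, and its even moments of positive order are at most $\pi^2$. Put $y=R^2\theta^4x^4$. Given $A$ and $A'$, the mean of each factor in (12) is dominated coefficientwise by $1+\pi^2y/(1-y)$. For $j\geq1$, the coefficient of $y^j$ in the $2n$-th power of this series is
$$\sum_{a=1}^j\binom{2n}a\binom{j-1}{a-1}\pi^{2a}\le(1+2n\pi^2)^j .$$

Expose $A'$ one edge at a time along the alternating cycles. When $k$ edges remain, the next one closes a cycle with probability $1/(2k-1)$, whatever the past. So $R$ is a sum of independent Bernoulli variables with these means. This gives $\mathbf Ee^R\le e^2p$, and hence $\mathbf ER^{2j}\le\{C(j+\log p)\}^{2j}$. Altogether,
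$$\sum_{1\le k\le\ell^b}\mathbf E_0\Lambda_k^2\le\sum_{j\ge1}\{C\ell^{2b}\theta^4(1+2n\pi^2)\}^j .$$
The right side tends to zero, because $\ell^{2b}\theta^4\to0$ and $n\pi^2\theta^4\le Cn\tau^{4\gamma+2d}\le C\ell^{-2b-2}$.

*(c)* Let $k=\lfloor cn\pi\rfloor$ with $c$ small. Reject if $\sum_{i\in I}V_i^{\mathrm T}BV_i\ge k\theta p/4$ for some perfect matching $B$ and some set $I$ of $k$ subjects. Under $H_0$, (F1) bounds the probability of this by $2p^p(2n)^k\exp(-c'k\theta^2p)\to0$. Under $H_1$, with probability tending to one there are $k$ subjects with $\sigma_i\ge1/2$. For these subjects and $B=A$, the sum has conditional mean at least $k\theta p/2$, and (F1) applies again. ∎

### C Auxiliary results

We use three published facts.

**(F1)** Let $X\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le M$, and let $B$ be a fixed matrix. Then $\operatorname{Var}(X^{\mathrm T}BX)\le2M^2\|B\|_F^2$. With probability at least $1-2e^{-u}$,
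$$|X^{\mathrm T}BX-\operatorname{tr}(B\Sigma)|\le C(\|B\|_F\sqrt u+\|B\|u).$$
This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**(F2)** A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_{L^u}\le u^{k/2}\|f\|_{L^2}$ for $u\ge2$ (Janson, 1997, Chapter 5).

**(F3)** For independent random vectors $a_i\in\mathbb R^n$, with $n\ge3$ and $u\ge2\log n$,
$$\Big\|\,\big\|\textstyle\sum_ia_ia_i^{\mathrm T}\big\|^{1/2}\Big\|_{L^u}\le\big\|\textstyle\sum_i\mathbf Ea_ia_i^{\mathrm T}\big\|^{1/2}+C\sqrt u\,\big\|\max_i|a_i|\big\|_{L^u}.$$
This is the matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1).

**Lemma C.1.** *Let $X$ be as in (F1). Let $t$ have $\nu\le C$ quadratic coordinates satisfying (4), and let $\phi$ be Lipschitz. Then*
$$|\mathbf E\,\phi\{t(X)\}(X_jX_k-\Sigma_{jk})|\le C\operatorname{Lip}(\phi)/q.$$

*Proof.* Write $X=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. Let $\Pi$ project onto the span of $\Sigma^{1/2}\mathbf 1_j$ and $\Sigma^{1/2}\mathbf 1_k$. Then $X'=\Sigma^{1/2}(I-\Pi)\zeta$ is independent of $(X_j,X_k)$. So the expectation vanishes if $t(X)$ is replaced by $t(X')$.

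Put $B=\Sigma^{1/2}B_a\Sigma^{1/2}$. The $a$-th coordinate of $t(X)-t(X')$ is the quadratic form in $\zeta$ with matrix $B-(I-\Pi)B(I-\Pi)$. This matrix has rank at most four and norm at most $2M/q$. The coordinate therefore has $L^2$ norm at most $C/q$, and Cauchy–Schwarz finishes the proof. ∎

The remaining lemmas are in the setting of Theorem 3 and use the notation of B.4.

**Lemma C.2.** *Let $\mathcal A$ be a fixed linear map from matrices to $\mathbb R^n$, and let $u=2\ell$. For any set $I$ of subjects, the operator norm of the matrix with columns $\mathcal AE_i$, $i\in I$, has $L^u$ norm at most*
$$C\big(\sqrt n\,\|\mathcal A\|+\ell^{3/2}\|\mathcal A\|_F\big).$$

*Proof.* Apply (F3) to $a_i=\mathcal AE_i$. By (F1), $\mathbf Ea_ia_i^{\mathrm T}\preceq2M^2\|\mathcal A\|^2I$. Apply (F2) to each coordinate and then use Minkowski's inequality. This gives $\||a_i|\|_{L^u}\le Cu\|\mathcal A\|_F$. Taking the maximum over $i$ costs a factor $n^{1/u}\le2$. ∎

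**Lemma C.3.** *With probability at least $1-C/n$,*
$$\tfrac12\Gamma-\rho I\preceq G\preceq\tfrac32\Gamma+\rho I.$$

*Proof.* Let $Q_{il}=\langle E_i,E_l\rangle/p$ for $i\ne l$, and let $Q_{ii}=0$. For $w\in\mathbb R^n$,
$$w^{\mathrm T}(G-\Gamma)w=\frac2p\Big\langle Z(w),\sum_iw_i\Sigma_i\Big\rangle+w^{\mathrm T}Qw-\sum_iw_i^2\Big(\Gamma_{ii}+\frac2p\langle E_i,\Sigma_i\rangle\Big).\tag{13}$$

Let $\Pi$ project onto the span of $\Sigma_1,\dots,\Sigma_n$, which has dimension at most $n$. Lemma C.2 and Markov's inequality give $\|\Pi Z(w)\|_F\le C\ell^{3/2}\sqrt n\,|w|$ for all $w$, outside probability $e^{-2\ell}$. The first term of (13) is then bounded in magnitude by
$$C\ell^{3/2}\sqrt{n/p}\;|w|\,(w^{\mathrm T}\Gamma w)^{1/2}\le\tfrac12w^{\mathrm T}\Gamma w+C\ell^3(n/p)|w|^2 .$$
The same bound on $\Pi Z$, applied to unit coordinate vectors, shows that the last term has magnitude at most $C(1+\ell^{3/2}\sqrt{n/p})|w|^2$.

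For $Q$ we use the decoupling argument for Gram matrices described by Vershynin (2012). Let $x<\infty$ be the $L^{2\ell}$ norm of $\|Q\|$. For a uniformly random set $I$ of subjects, $Q$ is four times the mean of its block $Q_{I,I^c}$, padded with zeros. So $x$ is at most four times the largest $L^{2\ell}$ norm of $\|Q_{I,I^c}\|$ over fixed sets $I$.

Fix $I$ and condition on the subjects outside it. Apply Lemma C.2 to $\mathcal AB=(\langle E_l,B\rangle/p)_{l\notin I}$. With $\bar E=\max_l\|E_l\|_F/p$,
$$\|\mathcal A\|^2=\|\mathcal A\mathcal A^*\|\le\bar E^2+\|Q\|/p,\qquad\|\mathcal A\|_F\le\sqrt n\,\bar E.$$
Since $\|E_l\|_F\le|X_l|^2+M\sqrt p$, (F2) gives $\|\bar E\|_{L^{2\ell}}\le C\ell$. Hence
$$x\le C\ell^{5/2}\sqrt n+C\sqrt{nx/p},\qquad\text{and so}\qquad x\le C(\ell^{5/2}\sqrt n+n/p).$$
By Markov's inequality, $\|Q\|\le ex$ outside probability $e^{-2\ell}$. Insert the three bounds into (13) and take $C_0$ large. ∎

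**Lemma C.4.** *With probability at least $1-C/n$, every $w\in\mathbb R^n$ admits a decomposition $Z(w)=Z'+Z''$ with*
$$\|Z'\|_F^2\le p\rho|w|^2,\qquad\|Z''\|_{\max}\le\sqrt\rho\,|w|.$$

*Proof.* Regard the $E_i$ as vectors in $\mathbb R^{p^2}$, and put $\hat R=\sum_iE_iE_i^{\mathrm T}$. By (F1), $\|\mathbf E\hat R\|\le2M^2n$. Each entry of $\hat R-\mathbf E\hat R$ is a Gaussian polynomial of degree four with variance at most $Cn$. Apply (F2) with $u=6\ell$, Markov's inequality and a union bound. This gives $\|\hat R-\mathbf E\hat R\|_{\max}\le C\ell^2\sqrt n$ outside probability $1/n$.

Every principal submatrix of $\hat R$ of size at most $k=\lceil\sqrt n\rceil$ then has norm at most $C\ell^2n$. Equivalently, for every $w$, any $k$ coordinates of $Z(w)$ have sum of squares at most $C\ell^2n|w|^2$.

Let $Z'$ keep the $k$ coordinates of largest magnitude, or all of them if $p^2\le k$. Then $\|Z'\|_F^2\le C\ell^2n|w|^2$, and each remaining coordinate has square at most $C\ell^2\sqrt n\,|w|^2$. Both claims follow for large $C_0$. ∎
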